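# Optimal rates for robust estimation in nonlinear models with entrywise bounded curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonlinear regression with $p=o(n)$ parameters, $s$ of them nonzero, when the Hessian of the regression function is bounded only entry by entry. For models that are well conditioned on a ball of fixed radius, and under a minimal signal condition, we construct a smoothed modal estimator. It selects the true model, estimates each coefficient at the rate $n^{-1/2}+s/n$, and has the oracle property if $s^2/n\to0$. In the worst case no estimator improves on this rate or this growth condition. Ordinary penalized modal regression falls short of both: in one such model, with $s=p$, its bias has order $\min\{p^{3/2}/(n\sqrt{\log p}),(p/n)^{2/3}\}$.

*Keywords:* Nonlinear models; Modal regression; Oracle property; Minimax rate; Gaussian smoothing

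## 1. Introduction

Curvature is what separates nonlinear from linear regression. With a fixed number of parameters it produces a bias of order $1/n$ (Box 1971), which does not affect the limit law. When the number of parameters grows, the contributions of many directions add up, and the way curvature is measured becomes important.

Lv, Zhu and Yu (2014) considered the model

$$y_i=g(x_i;\beta^*)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $g$ is known and $\beta^*\in\mathbb R^p$ has $s$ nonzero components. Both $p$ and $s$ may depend on $n$. Building on the modal regression of Yao and Li (2014), they maximize

$$Q_n(\beta)=\sum_{i=1}^n\phi_h(y_i-g(x_i;\beta))-n\sum_{j=1}^p p_{\lambda_n}(|\beta_j|),\tag{1.2}$$

where $\phi_h$ is the $N(0,h^2)$ density and $p_\lambda$ is the SCAD penalty of Fan and Li (2001). Their main theorem states that a local maximizer has the oracle property when $p^3/n\to0$. The size of the Hessian $g''$ is controlled by

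$$\Big|\frac{\partial^2g(x;\beta)}{\partial\beta_j\partial\beta_k}\Big|\le N_{jk}(x),\qquad \mathrm E N_{jk}^2(x)\le K^2\quad\text{for all }j,k.\tag{1.3}$$

This condition is modelled on those of Fan and Peng (2004), who needed $p^5/n\to0$. It allows the spectral norm of $g''$ to be of order $p$.

Sharper results are known under spectral norm conditions. Portnoy (1988) identified the threshold $p^2/n\to0$ in exponential families. Andresen and Spokoiny (2014) and Gauss and Nagler (2024) reach about the same range for general contrasts and estimating equations, and Lin et al. (2024) pass it with the jackknife when third derivatives are also bounded. In the Gaussian shift model, Koltchinskii and Zhilova (2021) showed that functionals with spectrally bounded Hessian have minimax rate $n^{-1/2}+p/n$, attained by the plug-in estimator. Chang and Kuchibhotla (2026) give recent extensions.

Under (1.3), however, a spectral norm bound on the second order remainder gives only $p\|\hat\beta-\beta^*\|^2\approx p^2/n$, which is negligible when $p^4/n\to0$. Andresen (2014) exhibited a failure at $p^3\asymp n$, but for a specially constructed contrast with rapidly growing second derivatives. To our knowledge, neither the best rate nor the best growth condition under (1.3) has been determined.

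We determine both for models that are well conditioned on a ball of fixed radius, with $p=o(n)$ and errors independent of the covariates. There are three contributions. First, and chiefly, we construct an estimator with rate $n^{-1/2}+s/n$ under a minimal signal condition. It has the oracle property when $s^2/n\to0$, and it needs no third derivatives of $g$ and no moments of the errors. Thus the rate known for spectral norm bounds survives in a class whose spectral norms can be $p$ times larger. Second, we show that the maximizer of (1.2) can miss this rate by a polynomial factor. The exponent $3$ of Lv, Zhu and Yu therefore cannot be lowered for their estimator. Third, we adapt a known lower bound argument to show that no estimator can improve on the first result.

Section 2 gives the procedure and its asymptotic properties. Section 3 contains the example for (1.2), and Section 4 the lower bound for all estimators. Section 5 concludes. The regularity conditions and the proofs are in the Appendix.

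## 2. Methodology and asymptotic properties

### 2.1. Smoothed modal estimation and variable selection procedure

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\Theta_n$ and $K$ be the parameter set and the constant in the regularity conditions. Choose $m\le n/2$, put $\bar n=n-m$, and fix constants $t\ge\tau\ge1$.

**Step 1 (selection).** Let $\check\beta$ maximize $\sum_{i\le m}\phi_h(y_i-g(x_i;\beta))$ over $\Theta_n$, and set $\hat{\mathcal A}=\{j:|\check\beta_j|>\lambda_n\}$. Let $\tilde\beta$ maximize the same sum over the points of $\Theta_n$ supported on $\hat{\mathcal A}$. The other coefficients are estimated by zero and dropped from the notation.

**Step 2 (pseudo-responses).** For $i>m$ put $e_i=y_i-g(x_i;\tilde\beta)$ and

$$\hat F=\frac1{\bar n}\sum_{i>m}\phi_h''(e_i),\qquad \hat v=\frac1{\bar n\hat F^2}\sum_{i>m}\phi_h'(e_i)^2,\qquad z_i=g(x_i;\tilde\beta)+\frac{\phi_h'(e_i)}{\hat F}.$$

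**Step 3 (smoothed fit).** Use the scale $\theta=\sqrt{\bar n}\,\beta$. Let $\tilde\theta=\sqrt{\bar n}\,\tilde\beta$ and $\Phi^\circ(\theta)=(g(x_i;\theta/\sqrt{\bar n}))_{i>m}$. Define, for all $\theta$,

$$\Phi(\theta)=\Phi^\circ(\tilde\theta)+\chi\Big(\frac{K^2\|\theta-\tilde\theta\|^2}{4\bar n}\Big)\{\Phi^\circ(\theta)-\Phi^\circ(\tilde\theta)\}.$$

For a symmetric matrix $0\preceq\Sigma\preceq\tau I$, let $\Phi[b,\Sigma]$ be the mean of $\Phi$ under $N(b,3tI-\Sigma)$, and let $J[b,\Sigma]$ be its Jacobian in $b$. Let $(\hat b,\hat\Sigma)$ minimize

$$L(b,\Sigma)=\|z-\Phi[b,\Sigma]\|^2+\big\|J[b,\Sigma]^TJ[b,\Sigma]\,\Sigma-\hat vI\big\|_F^2\tag{2.1}$$

over $\|b-\tilde\theta\|\le\sqrt{\bar n}/K$ and $0\preceq\Sigma\preceq\tau I$. The estimator is $\hat\beta=\hat b/\sqrt{\bar n}$. If any step is undefined, set $\hat\beta=0$.

**Remark 1.** Under (1.3) the trace of $g''$ on the selected model has order $s$, whereas $\mathrm{tr}(\Sigma g'')$ can have order $s^{3/2}$ for a well conditioned $\Sigma$. An estimation error with covariance $\Sigma$, followed by smoothing with covariance $3tI-\Sigma$, is isotropic and therefore feels only the trace. The difficulty is that $\Sigma$ depends on $\beta^*$, and (1.3) does not ensure that the Jacobian at $\tilde\beta$ is close to that at $\beta^*$. The second term of (2.1) estimates $\Sigma$ jointly with $b$. Artificial noise is also used against bias in the SIMEX method of Cook and Stefanski (1994), where it is followed by extrapolation.

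### 2.2. Asymptotic properties

Let $\mathcal A=\{j:\beta_j^*\ne0\}$, with $s=|\mathcal A|\ge1$. Let $g_i'$ be the gradient of $g(x_i;\cdot)$ at $\beta^*$ with respect to $\beta_{\mathcal A}$. Put

$$F=\mathrm E\phi_h''(\varepsilon),\qquad v=\frac{\mathrm E\phi_h'(\varepsilon)^2}{F^2},\qquad \Psi=\mathrm E\,g_i'g_i'^T,\qquad \hat\Psi=\frac1{\bar n}\sum_{i>m}g_i'g_i'^T.$$

**Theorem 1.** *Assume conditions (C1)–(C5) of the Appendix and $p/m\to0$. Fix $\tau\ge\tau_0$ and $t\ge t_0(\tau)$, where the thresholds depend otherwise only on $K$, $h$ and the law of $\varepsilon$. Then $P(\hat{\mathcal A}=\mathcal A)\to1$ and*

$$\Big\|\hat\beta_{\mathcal A}-\beta^*_{\mathcal A}-\frac1{\bar nF}\hat\Psi^{-1}\sum_{i>m}g_i'\,\phi_h'(\varepsilon_i)\Big\|=O_p(s/m).\tag{2.2}$$

*In particular, if $m=\lfloor n/2\rfloor$, then $w^T(\hat\beta-\beta^*)=O_p(n^{-1/2}+s/n)$ for all nonrandom unit vectors $w=w_n$.*

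**Theorem 2 (Oracle property).** *In the setting of Theorem 1, suppose that $m/n\to0$ and $s\sqrt n/m\to0$. Then:*

(a) *Sparsity: $\hat\beta_{\mathcal A^c}=0$ with probability tending to one.*

(b) *Asymptotic normality: for all nonrandom unit vectors $w=w_n\in\mathbb R^s$,*

$$\frac{\sqrt n\,w^T(\hat\beta_{\mathcal A}-\beta^*_{\mathcal A})}{(v\,w^T\Psi^{-1}w)^{1/2}}\xrightarrow{d}N(0,1).\tag{2.3}$$

**Remark 2.** A suitable $m$ exists in Theorem 2 whenever $p/n\to0$, $s^2/n\to0$ and $\lambda_n\sqrt{n/p}\to\infty$: let $m/n\to0$ slowly enough. The variance in (2.3) is the oracle variance of Lv, Zhu and Yu. If selection is skipped by taking $\hat{\mathcal A}=\{1,\dots,p\}$, the same proofs give (2.2) and (2.3) for the full vector, with $p$ in place of $s$ and without (C5).

## 3. The bias of penalized modal regression

Let $d$ be the largest power of two below $p$. Let $H$ be the Sylvester–Hadamard matrix of order $d$. It is symmetric with entries $\pm1$, and satisfies $H^2=dI$ and $\mathrm{tr}\,H=0$. Consider

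$$g(x;\beta)=x^T\beta+x^{(1)}f(u),\qquad u=(\beta_2-1,\dots,\beta_{d+1}-1)^T,\tag{3.1}$$

where $x^{(1)}$ is the first coordinate of $x$. Take $\beta^*=(1,\dots,1)^T$, let $\Theta_n$ be the closed unit ball about $\beta^*$, and let

$$x\sim N(0,\Psi),\qquad \Psi^{-1}=\mathrm{diag}\big(1,\ I_d+H/(2\sqrt d),\ I_{p-d-1}\big).$$

With $q=2\lceil\log d\rceil$, put

$$R_0=\frac{vd^{3/2}}{2n},\qquad \mu_n=\min\Big\{\frac{R_0}{\sqrt q},\Big(\frac{R_0^2}{d}\Big)^{1/3}\Big\},\qquad S_0=\frac{R_0^2}{\mu_n},$$

$$f(u)=\mu_n\Big\{1-\chi\Big(\frac{4u^THu}{R_0}\Big)\Big\}\,\chi\Big(\frac{\|u\|^2}{\mu_n}\Big)\,\chi\Big(\frac{\|Hu\|_q^2}{S_0}\Big).\tag{3.2}$$

**Theorem 3.** *Assume (C1), $p\to\infty$, $p/n\to0$ and $\lambda_n\to0$. For large $n$, the model (3.1)–(3.2) satisfies (C2)–(C4) with an absolute constant $K$. With probability tending to one, $Q_n$ has exactly one stationary point $\hat\beta^{MR}$ in a ball of fixed radius about $\beta^*$. This point is a $\sqrt{n/p}$-consistent local maximizer, and*

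$$\sqrt n\,(\hat\beta_1^{MR}-\beta_1^*+\mu_n)\xrightarrow{d}N(0,v),\qquad \mu_n\asymp\min\Big\{\frac{p^{3/2}}{n\sqrt{\log p}},\Big(\frac pn\Big)^{2/3}\Big\}.$$

*In particular, its oracle property fails if $p^3/(n\log p)$ stays away from zero.*

**Remark 3.** The proof shows that, with probability tending to one, $g$ is affine in $\beta$ near $\hat\beta^{MR}$. A correction that is linear in $g''(x_i;\hat\beta^{MR})$, such as that of Box (1971), is then zero and leaves the bias intact.

**Remark 4.** Lv, Zhu and Yu also ask that $g''$ be Lipschitz in $\beta$ with a square integrable constant. This holds for (3.2) at each $n$, although the constant grows with $n$. On the other hand, they do not require their neighborhood of $\beta^*$ to have a fixed radius.

On a shrinking neighborhood, the logarithm and the growing constant can both be removed. Suppose $p^2/n\to0$ and take $f(u)=u^THu$. Then $g''$ is constant in $\beta$ and satisfies (1.3). Also $\|\nabla f\|\le2$ on the ball of radius $p^{-1/2}\gg\sqrt{p/n}$. By (A.13) below, $\hat\beta_1^{MR}$ has bias $-R_0(1+o_p(1))$. The oracle property therefore fails in this quadratic model whenever $p^3/n$ stays away from zero.

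## 4. A lower bound for all estimators

The next result adapts the random bump construction of Nemirovski (2000) and Koltchinskii and Zhilova (2021) to model (1.1).

**Theorem 4.** *Let $\varepsilon\sim N(0,1)$, $p\to\infty$ and $p/n\to0$. There are a model and a finite set $\mathcal B_n$ of parameters, all with every coordinate at least $1/2$, such that (C1)–(C4) hold on $\mathcal B_n$ with an absolute constant $K$ and every estimator $T_n$ satisfies*

$$\max_{\beta\in\mathcal B_n}P_\beta\Big(|T_n-\beta_1|\ge\frac{p-1}{2n}\Big)\ge\frac12-o(1).$$

*The oracle variance of the first coefficient equals $v$ throughout $\mathcal B_n$. If $\sqrt n(T_n-\beta_1)\xrightarrow{d}N(0,v)$ uniformly on $\mathcal B_n$, then $p^2/n\to0$.*

The usual two-point argument gives the lower bound $n^{-1/2}$. Hence the rate of Theorem 1 and the growth condition of Theorem 2 are both optimal, the worst case being $s=p$.

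## 5. Conclusions

For well conditioned nonlinear models with entrywise bounded curvature, the optimal rate for a coefficient is $n^{-1/2}+p/n$, and the oracle distribution is attainable uniformly exactly when $p^2/n\to0$. Penalized modal regression can fail already near $p=n^{1/3}$. Smoothing the regression function so that the total error is isotropic closes this gap. We have not proved a matching upper bound for the error of the maximizer of (1.2), and we make no claim about the cost of the global optimizations in Steps 1 and 3.

## Appendix: Proofs

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $K$, $h$, $\tau$ and the law of $\varepsilon$, but never on $n$ or $t$. The function $g$ and the law of $x$ may depend on $n$. We use the following conditions, with a fixed $K\ge1$.

**(C1)** The pairs $(x_i,\varepsilon_i)$ are i.i.d., and $\varepsilon$ is nondegenerate and independent of $x$. The bandwidth $h$ and the law of $\varepsilon$ are fixed. The function $a\mapsto\mathrm E\phi_h(\varepsilon-a)$ has its unique maximum at $0$, and $F<0$.

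**(C2)** $\Theta_n$ is a known compact convex set of diameter at most $K$ that contains the ball of radius $4/K$ about $\beta^*$. On $\Theta_n$, the function $g(x;\cdot)$ is twice continuously differentiable and satisfies (1.3).

**(C3)** For $\beta,\beta'\in\Theta_n$,
$$\mathrm E\{g(x;\beta)-g(x;\beta')\}^4\le K^4\|\beta-\beta'\|^4,\qquad \mathrm E\{g(x;\beta)-g(x;\beta^*)\}^2\ge K^{-2}\|\beta-\beta^*\|^2.$$

**(C4)** Let $L_k=\sup_{\beta\in\Theta_n}\|k^{-1}\sum_{i\le k}g'(x_i;\beta)g'(x_i;\beta)^T\|$. Then $\mathrm EL_k\le K^2$ for $p\le k\le n$. For any sequence $k\in[n/2,n]$, with probability tending to one, $L_k\le K^2$ and
$$k^{-1}\sum_{i\le k}\{g(x_i;\beta)-g(x_i;\beta^*)\}^2\ge K^{-2}\|\beta-\beta^*\|^2\quad\text{for all }\beta\in\Theta_n.$$

**(C5)** $\lambda_n\sqrt{m/p}\to\infty$ and $\min_{j\in\mathcal A}|\beta_j^*|\ge2\lambda_n$.

**Remark 5.** Condition (C1) implies $\mathrm E\phi_h'(\varepsilon)=0$, and it holds for every symmetric unimodal error density. Conditions (C3) and (C4) are what we mean by well conditioned. They strengthen the Gram matrix condition of Lv, Zhu and Yu by making it uniform and by adding identifiability and fourth moments. The fixed radius in (C2) is a real restriction: it excludes the exponential model with Gaussian covariates.

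We use three standard facts. Here $Z$ is a standard normal vector, $W_2$ is the quadratic Wasserstein distance and $\mathrm{KL}$ is relative entropy.

**(G1)** The Poincaré inequality states that $\mathrm E\|f(Z)-\mathrm Ef(Z)\|^2\le\mathrm E\|\nabla f(Z)\|_F^2$. If $f$ is real valued and $L$-Lipschitz, then $\mathrm E\exp\{f(Z)^2/(4L^2)\}\le\exp\{\mathrm Ef(Z)^2/(2L^2)\}$ (Aida, Masuda and Shigekawa 1994).

**(G2)** Let $V$ have a smooth positive density $\pi$. The logarithmic Sobolev and Talagrand inequalities give
$$W_2^2(\pi,N(0,\sigma I))\le\mathrm E\|\sigma\nabla\log\pi(V)+V\|^2.$$
If $-\nabla^2\log\pi\succeq\sigma^{-1}I$, then $\mathrm Ee^{f(V)-\mathrm Ef(V)}\le e^{\sigma L^2/2}$ for $L$-Lipschitz $f$. See Ledoux (2001, Chapters 5 and 6).

**(G3)** Let $\nu_\alpha=N(b_\alpha,\Gamma_\alpha)$ for $0\le\alpha\le1$, where $b_\alpha$ and $\Gamma_\alpha$ are affine in $\alpha$, $tI\preceq\Gamma_\alpha\preceq2tI$ and $t\ge1$. Put $r=\|b_1-b_0\|$ and $\rho=\|\Gamma_1-\Gamma_0\|_F$. Then
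$$\mathrm{KL}(\nu_1,\nu_0)\le(r+\rho)^2/t,\qquad W_2(\nu_1,\nu_0)\le r+\rho/\sqrt t,$$
and, for smooth Lipschitz $f$,
$$\Big|\int f\,d(\nu_1-\nu_0)\Big|\le(r+\rho)\sup_\alpha\Big(\int\|\nabla f\|^2d\nu_\alpha\Big)^{1/2}.$$
The first bound follows from the formula for Gaussian relative entropy. The others follow from the path $b_\alpha+\Gamma_\alpha^{1/2}Z$, because $\|\partial_\alpha\Gamma_\alpha^{1/2}\|_F\le\rho/(2\sqrt t)$.

The proof of Theorem 1 needs four lemmas. The first concerns Step 1 of the procedure.

**Lemma A.1.** *Under the conditions of Theorem 1, $P(\hat{\mathcal A}=\mathcal A)\to1$ and $\|\tilde\beta-\beta^*\|=O_p(\sqrt{s/m})$.*

**Proof of Lemma A.1.** By (C1), $\mathrm E\phi_h(\varepsilon)-\mathrm E\phi_h(\varepsilon-a)\ge c\min(a^2,1)$. By (C3) and the Paley–Zygmund inequality,
$$P\big(\{g(x;\beta)-g(x;\beta^*)\}^2\ge\|\beta-\beta^*\|^2/(2K^2)\big)\ge1/(4K^8).$$
So $\mathrm E\phi_h(y-g(x;\beta))$ lies below its value at $\beta^*$ by at least $c\|\beta-\beta^*\|^2$ on $\Theta_n$.

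Given the data, the symmetrized empirical average has sub-Gaussian increments for the metric $C\sqrt{L_m/m}\,\|\beta-\beta'\|$. By Dudley's inequality and (C4), the expected oscillation of the centred average over $\|\beta-\beta^*\|\le r$ is at most $Cr\sqrt{p/m}$. Markov's inequality on dyadic shells then gives $\|\check\beta-\beta^*\|=O_p(\sqrt{p/m})$ (van der Vaart and Wellner 1996, Theorem 3.4.1). Condition (C5) yields $P(\hat{\mathcal A}=\mathcal A)\to1$. The same argument on the true submodel gives the rate of $\tilde\beta$. □

For a map $\Phi$ with Jacobian $J$, write $\Phi_t(\theta)=\mathrm E\Phi(\theta+\sqrt tZ)$, and let $J_t$ be the Jacobian of $\Phi_t$.

**Lemma A.2.** *Let $\Phi:\mathbb R^s\to\mathbb R^{\bar n}$ be twice continuously differentiable, with $\|J\|\le K_1$ and $\|\partial_j\partial_k\Phi\|\le\kappa_{jk}$ everywhere. Put $\kappa=\max\{\sum_j\kappa_{jj},(\sum_{j,k}\kappa_{jk}^2)^{1/2}\}$. Then, for every $t>0$,*
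$$\|\Phi_t-\Phi\|\le\kappa t/2,\qquad \|J_t-J\|_F\le2\kappa\sqrt t,$$
$$\|J_t(\theta)-J_t(\theta')\|_F\le\min(\kappa,K_1/\sqrt t)\,\|\theta-\theta'\|.$$

**Proof of Lemma A.2.** The first bound follows from the heat equation, since the Laplacian of $\Phi$ has norm at most $\kappa$.

The function $R=\Phi_t-\Phi$ satisfies $\|\partial_j^2R\|\le2\kappa_{jj}$. Taylor's formula with step $a$ in coordinate $j$ gives $\|\partial_jR\|\le\kappa t/a+a\kappa_{jj}$. Optimizing over $a$ gives $\|\partial_jR\|^2\le4\kappa t\kappa_{jj}$. Summing over $j$ proves the second bound.

The Lipschitz constant $\kappa$ follows from the Cauchy–Schwarz inequality. For the constant $K_1/\sqrt t$, apply Bessel's inequality to
$$J_t(\theta)-J_t(\theta')=t^{-1/2}\,\mathrm E\big[\{\Phi(\theta+\sqrt tZ)-\Phi(\theta'+\sqrt tZ)\}Z^T\big].\qquad\square$$

For Gaussian noise, the components along and across the tangent space are independent. The next lemma is a substitute for this fact when the noise is bounded. The Gaussian convolution in part (a) follows an idea of Bauerschmidt and Bodineau (2019).

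**Lemma A.3.** *Let $\omega$ have independent centred coordinates with $|\omega_i|\le B$ and variances $v_i$. Let $A$ be a matrix with columns $a_i$ and $\|A\|\le K$, and put $\Sigma_0=\sum_iv_ia_ia_i^T$. For $\sigma\ge4B^2K^2$, let $\eta\sim N(0,\sigma I-\Sigma_0)$ be independent of $\omega$. Put $V_\sigma=A\omega+\eta$ and $\bar\omega(\theta)=\mathrm E(\omega\mid V_\sigma=\theta)$. Then, with $C$ depending only on $B$ and $K$:*

(a) *$\mathrm E[\exp\{u^T(\omega-\bar\omega(V_\sigma))\}\mid V_\sigma]\le\exp(B^2\|u\|^2)$ for all $u$, and $\bar\omega$ is $C/\sigma$-Lipschitz.*

(b) *$W_2^2(V_\sigma,N(0,\sigma I))\le C\sum_i\|a_i\|^4$.*

(c) *If $\Pi$ is an orthogonal projection with $\Pi A^T=0$, then for every number $v$,*
$$\mathrm E\|\Pi\bar\omega(V_\sigma)\|^2\le C\sum_i\{\|a_i\|^4+(v_i-v)^2\|a_i\|^2\}.$$

**Proof of Lemma A.3.** Write $V=V_\sigma$ and $\Gamma=\sigma I-\Sigma_0$, so that $\Gamma\succeq(3\sigma/4)I$.

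(a) Since $\Gamma\succ2B^2AA^T$, we may write $\eta=A\xi+\eta'$, with $\xi\sim N(0,2B^2I)$ and an independent nondegenerate Gaussian vector $\eta'$. Put $W=\omega+\xi$, so that $V=AW+\eta'$. The log density of $W_i$ has second derivative
$$-\frac1{2B^2}+\frac{\mathrm{Var}(\omega_i\mid W_i)}{4B^4}\le-\frac1{4B^2}.$$
Conditioning on $V$ multiplies the density of $W$ by a log-concave function, which preserves this bound. The map $W_i\mapsto\mathrm E(\omega_i\mid W_i)$ has derivative $\mathrm{Var}(\omega_i\mid W_i)/(2B^2)\le1/2$. By (G2), given $V$, the centred exponential moment of $u^T\mathrm E(\omega\mid W)$ is at most $\exp(B^2\|u\|^2/2)$. Given $(W,V)$, the $\omega_i$ are independent and bounded by $B$, so Hoeffding's lemma contributes a second such factor. This proves the inequality.

It follows that $\mathrm{Cov}(\omega\mid V)\preceq2B^2I$. Hence $\nabla\bar\omega=\mathrm{Cov}(\omega\mid V)A^T\Gamma^{-1}$ has norm at most $C/\sigma$.

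(b) and (c). Put
$$\psi=\mathrm E(\Gamma^{-1}\eta\mid V),\qquad R=\bar\omega(V)-\mathrm{diag}(v_i)A^T\psi.$$
We claim that
$$\mathrm E\|R\|^2\le C\sum_i\|a_i\|^4.\tag{A.1}$$
Fix $i$. If $a_i=0$ then $R_i=0$. Otherwise put $\alpha=\|\Gamma^{-1/2}a_i\|\le C\|a_i\|$, $Z_1=a_i^T\Gamma^{-1}\eta/\alpha$ and $X=\alpha\omega_i+Z_1$. Then $Z_1$ is standard normal and $R_i=\mathrm E(\omega_i-v_i\alpha Z_1\mid V)$.

Condition further on $(\omega_j)_{j\ne i}$ and $\Gamma^{-1/2}(a_i\omega_i+\eta)$, which together determine $V$. Apart from the component $X$, these variables are independent of $(\omega_i,Z_1)$. Jensen's inequality therefore gives
$$\mathrm ER_i^2\le\mathrm E\{(1+v_i\alpha^2)\mathrm E(\omega_i\mid X)-v_i\alpha X\}^2.$$
Now $\mathrm E(\omega_i\mid X)$ is the mean of $\omega_i$ under the tilt $\exp(l_1\omega_i-l_2\omega_i^2)$ at $(l_1,l_2)=(\alpha X,\alpha^2/2)$. Since $\omega_i$ is bounded, this mean has bounded first and second derivatives in $(l_1,l_2)$. So it equals $v_i\alpha X+O(\alpha^2(1+X^2))$. Thus $\mathrm ER_i^2\le C\alpha^4$, which proves (A.1).

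The density $\pi$ of $V$ satisfies $\nabla\log\pi(V)=-\psi$, and
$$V=A\bar\omega(V)+\Gamma\psi=AR+\sigma\psi.$$
So (b) follows from (G2) and (A.1). Finally,
$$\Pi\bar\omega(V)=\Pi R+\Pi\,\mathrm{diag}(v_i-v)A^T\psi,\qquad \mathrm E(a_i^T\psi)^2\le a_i^T\Gamma^{-1}a_i.$$
This gives (c). □

Uniformity over the parameters will come from a change of measure, as in PAC-Bayesian analysis (Catoni 2007).

**Lemma A.4.** *Let $\nu_\xi$ be the conditional law of $Y$ given $\xi$. Suppose that $U,S\ge0$ and $\mathrm E\exp\{U(\xi,Y)-S(Y)\}\le1$. Then there is $\Lambda=\Lambda(\xi)\ge0$ with $\mathrm E\Lambda\le\mathrm ES(Y)$ such that, for all probability measures $\nu$ simultaneously,*
$$\int U(\xi,\theta)\,d\nu(\theta)\le\int S\,d\nu+\mathrm{KL}(\nu,\nu_\xi)+\Lambda.$$

**Proof of Lemma A.4.** Put $X=U(\xi,Y)-S(Y)$ and $\Lambda=\mathrm E\{(e^X-1)_+\mid\xi\}$. Then $\Lambda\ge\log\mathrm E(e^X\mid\xi)$, so the display follows from the Donsker–Varadhan inequality. Since $\mathrm Ee^X\le1$, we have $\mathrm E\Lambda\le\mathrm E(1-e^X)_+\le\mathrm ES(Y)$. □

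**Proof of Theorem 1.** By Lemma A.1 we may replace $\hat{\mathcal A}$ by $\mathcal A$. We may also assume that $\|\tilde\beta-\beta^*\|\le1/(2K)$ and that the event in (C4) holds for the last $\bar n$ observations. Sums are over these observations. Put
$$\delta=\sqrt{\bar n}\,s/m,\qquad \theta^*=\sqrt{\bar n}\,\beta^*_{\mathcal A},\qquad J_*=J(\theta^*),\qquad A=\hat\Psi^{-1}J_*^T,\qquad \Pi=I-J_*A.$$
Then $J_*^TJ_*=\hat\Psi$ has eigenvalues in $[K^{-2},K^2]$. Also $\|A\|\le K$, $\Pi J_*=0$ and $\Pi A^T=0$. The $O_p$ terms below may depend on $t$, but not on the running variables $u$, $b$ and $\Sigma$.

*Part 1: the pseudo-responses.* By (C2) and (C4), $\Phi$ satisfies the assumptions of Lemma A.2 with $K_1\le C$ and
$$\kappa_{jk}=\bar n^{-1/2}\Big[\Big\{\bar n^{-1}\sum_iN_{jk}^2(x_i)\Big\}^{1/2}+C\Big].$$
By (C3) and Fatou's lemma, $\mathrm E(w^Tg_i')^4\le K^4$ for unit vectors $w$. Hence $\mathrm E\|g_i'\|^4\le K^4s^2$.

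Let $D_i=g(x_i;\tilde\beta)-g(x_i;\beta^*)$. The pilot $\tilde\beta$ is independent of the last $\bar n$ observations, and $s/\sqrt{\bar n}\le s/\sqrt m\le\delta$. Markov's inequality gives
$$\kappa=O_p(\delta),\qquad \sum_i\|a_i\|^4+\sum_iD_i^4=O_p(\delta^2),\qquad \sum_iD_i^2=O_p(\bar ns/m).\tag{A.2}$$
All derivatives of $\phi_h$ are bounded, so $|\hat F-F|+|\hat v-v|=O_p(\sqrt{s/m})$.

Let $\mathcal F$ be generated by the first $m$ observations and all covariates, and put
$$\omega_i=[\phi_h'(e_i)-\mathrm E\{\phi_h'(e_i)\mid\mathcal F\}]/F.$$
Given $\mathcal F$, these variables are independent, centred and bounded by $B=2\sup|\phi_h'|/|F|$. Their variances satisfy $|v_i-v|\le C\min(|D_i|,1)$. Take $\tau_0=\max(1,4B^2K^2)$, and set
$$\zeta=A\omega,\qquad b_0=\theta^*+\zeta,\qquad \Sigma_0=\sum_iv_ia_ia_i^T.$$
Then $\Sigma_0\preceq\tau I$ and $\|\zeta\|=O_p(\sqrt s)$. So $(b_0,\Sigma_0)$ is feasible in (2.1) with probability tending to one.

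Since $\mathrm E\phi_h'(\varepsilon-a)=-Fa+O(a^2)$, we have, with $\gamma=F/\hat F$,
$$z_i-g(x_i;\beta^*)=\gamma\omega_i+(1-\gamma)D_i+\gamma\,O(D_i^2).$$
Substituting $\omega=J_*\zeta+\Pi\omega$ and using (A.2), we obtain
$$\|z-\Phi(\theta^*)-J_*\zeta-\gamma\Pi\omega\|=O_p(\delta).\tag{A.3}$$

Next,
$$\hat\Psi\Sigma_0-vI=\Big\{\bar n^{-1}\sum_i(v_i-v)g_i'g_i'^T\Big\}\hat\Psi^{-1}.$$
Given $\tilde\beta$, the summands are i.i.d. Their mean has spectral norm at most $C\|\tilde\beta-\beta^*\|$, and so has Frobenius norm $O_p(s/\sqrt m)$. Their mean squared Frobenius norm is at most $Cs^2$. Together with $\sqrt s\,|\hat v-v|=O_p(\delta)$, this gives
$$\|\hat\Psi\Sigma_0-\hat vI\|_F=O_p(\delta).\tag{A.4}$$

From now on expectations are conditional on $\mathcal F$. By (A.2) and the Cauchy–Schwarz inequality, the bounds in Lemma A.3(b) and (c) are $O_p(\delta^2)$.

*Part 2: smoothing removes the curvature bias.* Put $M(\theta)=J_t(\theta)-J_*$. Then $\|M\|\le C$, and $\|M\|_F$ is $C/\sqrt t$-Lipschitz by Lemma A.2. That lemma and the Poincaré inequality also give
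$$\mathrm E\|M(\theta^*+\sqrt{2t}Z)\|_F^2\le\|J_{3t}(\theta^*)-J_*\|_F^2+2t\kappa^2\le14\kappa^2t.\tag{A.5}$$

Apply Lemma A.3(b) with $\sigma=\tau$. On an extended probability space there is $Z_\tau\sim N(0,\tau I)$ with $\mathrm E\|V_\tau-Z_\tau\|^2=O_p(\delta^2)$. Define
$$\Upsilon(\theta,w)=\Phi_t(\theta+w)-\Phi_{t+\tau}(\theta)-J_*w.$$
For fixed $\theta$, this map has Jacobian $M(\theta+w)$ in $w$, and $\mathrm E\Upsilon(\theta,Z_\tau)=0$. By the two parts of (G1),
$$\mathrm E\exp\{c\|\Upsilon(\theta,Z_\tau)\|^2\}\le\exp S_1(\theta),\qquad S_1(\theta)=C\,\mathrm E\|M(\theta+Z_\tau)\|_F^2.$$

Use Lemma A.4 with $\xi=Z_\tau$, an independent $Y\sim N(\theta^*,(2t-\tau)I)$, and $\nu=N(\theta^*+u,(2t-\tau)I)$. The relative entropy is at most $\|u\|^2/t$. By (A.5) and the Lipschitz property of $\|M\|_F$,
$$\int S_1\,d\nu\le C(\kappa^2t+\|u\|^2/t),\qquad \mathrm E\Lambda\le C\kappa^2t.$$
Jensen's inequality for $\int\Upsilon(\theta,Z_\tau)\,d\nu(\theta)$ now gives, for all $u$,
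$$\|\Phi_{3t-\tau}(\theta^*+u+Z_\tau)-\Phi_{3t}(\theta^*+u)-J_*Z_\tau\|\le C\big(\|u\|/\sqrt t+\kappa\sqrt t+\sqrt\Lambda\big).$$
Replacing $Z_\tau$ by $V_\tau$ costs $C\|V_\tau-Z_\tau\|$, and replacing $\Phi_{3t}$ by $\Phi$ costs $3\kappa t/2$. Given $\omega$, the vector $V_\tau$ has law $N(\zeta,\tau I-\Sigma_0)$. Taking the expectation given $\omega$, we conclude that, for all $u$,
$$\|\Phi[b_0+u,\Sigma_0]-\Phi(\theta^*+u)-J_*\zeta\|\le C\|u\|/\sqrt t+O_p(\delta).\tag{A.6}$$

*Part 3: the noise across the tangent space.* Apply Lemma A.3 with $\sigma=2t$, and now let $Y=\theta^*+V_{2t}$. Given $\omega$, the law of $Y$ is $\nu_0=N(b_0,2tI-\Sigma_0)$. Put $\omega'=\omega-\bar\omega(V_{2t})$ and $M_Y=\Pi M(Y)$. For a small constant $l>0$ and an independent $Z$, Lemma A.3(a) gives
$$\mathrm E\big(e^{l\|M_Y^T\omega'\|^2}\mid Y\big)=\mathrm E\big(e^{\sqrt{2l}\,Z^TM_Y^T\omega'}\mid Y\big)\le\mathrm E\big(e^{2lB^2\|M_YZ\|^2}\mid Y\big)\le e^{4lB^2\|M(Y)\|_F^2}.$$
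Thus Lemma A.4 applies with $\xi=\omega$ and
$$U(\omega,\theta)=c\|M(\theta)^T\Pi\omega\|^2,\qquad S(\theta)=C\{\|M(\theta)\|_F^2+\|\Pi\bar\omega(\theta-\theta^*)\|^2\}.$$
By (A.5) and Lemma A.3(b) and (c), $\mathrm ES(Y)=O_p(\delta^2)$. So both $\Lambda$ and $\int S\,d\nu_0$ are $O_p(\delta^2)$. Moreover, $\sqrt S$ is $C/\sqrt t$-Lipschitz.

For any $b$ and $0\preceq\Sigma\preceq\tau I$, put
$$\nu=N(b,2tI-\Sigma),\qquad r=\|b-b_0\|,\qquad \rho=\|\Sigma-\Sigma_0\|_F,\qquad \ell=r+\rho.$$
The Wasserstein bound in (G3) gives $(\int S\,d\nu)^{1/2}\le C\ell/\sqrt t+O_p(\delta)$. Lemma A.4 and the entropy bound in (G3) then give
$$\Big(\int\{\|M\|_F^2+\|M^T\Pi\omega\|^2\}\,d\nu\Big)^{1/2}\le C\ell/\sqrt t+O_p(\delta).\tag{A.7}$$
We have $\Phi[b,\Sigma]=\int\Phi_t\,d\nu$ and $J[b,\Sigma]-J_*=\int M\,d\nu$. Hence
$$\|J[b,\Sigma]-J_*\|_F\le C\ell/\sqrt t+O_p(\delta).\tag{A.8}$$
Put $\Delta=\Phi[b,\Sigma]-\Phi[b_0,\Sigma_0]$. Because $\Pi J_*=0$, the gradient of $(\Pi\omega)^T\Phi_t$ is $M^T\Pi\omega$. The bound (A.7) holds along the whole segment from $(b_0,\Sigma_0)$ to $(b,\Sigma)$. The last inequality in (G3) therefore yields
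$$|(\Pi\omega)^T\Delta|\le C\ell^2/\sqrt t+O_p(\delta)\,\ell.\tag{A.9}$$

*Part 4: growth of the criterion.* Let $(b,\Sigma)$ be feasible and $u=b-b_0$. With probability tending to one, $\|\zeta\|\le\sqrt{\bar n}/K$. Then $\theta^*+u=b-\zeta$ lies in the region where $\Phi=\Phi^\circ$, and (C4) gives $\|\Phi(\theta^*+u)-\Phi(\theta^*)\|\ge r/K$. By (G3), $\|\Phi[b,\Sigma]-\Phi[b,\Sigma_0]\|\le C\rho/\sqrt t$. Using (A.6) at $u$ and at $0$, we get
$$r/K-C\ell/\sqrt t-O_p(\delta)\le\|\Delta\|\le C\ell.\tag{A.10}$$

The matrix in the second term of (2.1) equals
$$\hat\Psi(\Sigma-\Sigma_0)+(J[b,\Sigma]^TJ[b,\Sigma]-\hat\Psi)\Sigma+(\hat\Psi\Sigma_0-\hat vI).$$
By (A.4) and (A.8), its Frobenius norm is $O_p(\delta)$ at $(b_0,\Sigma_0)$, and in general is at least
$$\rho/K^2-C\ell/\sqrt t-O_p(\delta).\tag{A.11}$$

By (A.3) and (A.6), $\|z-\Phi[b_0,\Sigma_0]-\gamma\Pi\omega\|=O_p(\delta)$. Also $|\gamma|\le2$ with probability tending to one. Expand the first term of (2.1), and use (A.9)–(A.11) with the inequality $(a-a')_+^2\ge a^2/2-a'^2$ for $a,a'\ge0$. This gives, uniformly over the feasible set,
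$$L(b,\Sigma)-L(b_0,\Sigma_0)\ge(c-C/\sqrt t)\,\ell^2-O_p(\delta)\,\ell-O_p(\delta^2).$$
Choose $t_0\ge\tau$ so that $C/\sqrt{t_0}\le c/2$. The left side is nonpositive at a minimizer, so $\|\hat b-b_0\|=O_p(\delta)$.

Finally, put $\omega_i^\circ=\phi_h'(\varepsilon_i)/F$. Then
$$\mathrm E\|A(\omega-\omega^\circ)\|^2\le C\sum_i\|a_i\|^2D_i^2=O_p(\delta^2).$$
Hence $\|\hat b-\theta^*-A\omega^\circ\|=O_p(\delta)$, and division by $\sqrt{\bar n}$ gives (2.2). The last assertion follows because $w^TA\omega^\circ$ has conditional variance $v\,w^T\hat\Psi^{-1}w\le vK^2$. □

**Proof of Theorem 2.** Part (a) is contained in Theorem 1. For (b), the assumptions give $\delta\to0$ and $\bar n/n\to1$, so it suffices to treat $\sum_i(w^Ta_i)\omega_i^\circ$. Given the covariates, this is a sum of independent centred terms with total variance $v\,w^T\hat\Psi^{-1}w\ge v/K^2$. The terms are uniformly $o_p(1)$ by (A.2), so Lindeberg's theorem applies. Lastly, $\mathrm E\|\hat\Psi-\Psi\|_F^2\le K^4s^2/\bar n\to0$ unconditionally, so $\hat\Psi$ may be replaced by $\Psi$. □

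**Proof of Theorem 3.** *Part 1: the conditions.* The function $f$ vanishes near $0$ and is smooth. Let $w_1,w_2,w_3$ be the three arguments of $\chi$ in (3.2). On the support of $f$ we have $\|u\|^2\le2\mu_n$ and $\|Hu\|_\infty^2\le\|Hu\|_q^2\le2S_0$.

Each column of $H$ has $\ell_q$ norm $d^{1/q}\le\sqrt e$. The Hessian of $\|\cdot\|_q^2$ is bounded by $2(q-1)$ as a bilinear form on $\ell_q$. Hence, on the support of $f$,
$$|\partial_jw_1|\le\frac{C\sqrt{S_0}}{R_0},\qquad |\partial_jw_2|\le\frac C{\sqrt{\mu_n}},\qquad |\partial_jw_3|\le\frac C{\sqrt{S_0}},$$
$$|\partial_j\partial_kw_1|\le\frac8{R_0},\qquad |\partial_j\partial_kw_2|\le\frac2{\mu_n},\qquad |\partial_j\partial_kw_3|\le\frac{Cq}{S_0},$$
with absolute constants. We have $S_0=R_0^2/\mu_n\ge q\mu_n$ and $R_0\ge\mu_n$. So the first three bounds are at most $C/\sqrt{\mu_n}$ and the last three are at most $C/\mu_n$. Therefore $|\partial_j\partial_kf|\le C$. Using $\|Hu\|=\sqrt d\,\|u\|$, we also find, for large $n$,
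$$\|\nabla f\|\le C\mu_n\Big(\frac{\sqrt{d\mu_n}}{R_0}+\frac1{\sqrt{\mu_n}}+\sqrt{\frac d{S_0}}\Big)\le C\Big(\frac{d\mu_n^3}{R_0^2}\Big)^{1/2}+C\sqrt{\mu_n}\le C.$$

Write $g(x;\beta)=x^TT(\beta)$, where $T$ adds $f(u)$ to the first coordinate. Its inverse subtracts $f(u)$, so $T$ is a diffeomorphism and both $T$ and $T^{-1}$ are $C$-Lipschitz. The eigenvalues of $\Psi$ lie in $[2/3,2]$. The singular values of a $k\times p$ standard Gaussian matrix lie within $\sqrt p+a$ of $\sqrt k$ with probability at least $1-2e^{-a^2/2}$. Conditions (C2)–(C4) follow.

*Part 2: the stationary point.* For large $n$ the penalty is constant on the ball of radius $1/2$ about $\beta^*$. Put $\alpha=\Psi^{1/2}(T(\beta)-\beta^*)$ and $X_i=\Psi^{-1/2}x_i$. On this ball, up to an additive constant, $Q_n/n$ equals
$$\mathcal Q(\alpha)=n^{-1}\sum_{i=1}^n\phi_h(\varepsilon_i-X_i^T\alpha).$$
Bernstein's inequality on a net of the sphere gives $\|\nabla^2\mathcal Q(0)-FI\|=o_p(1)$.

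Fix a small $r>0$. With probability tending to one, $\|\sum_iX_iX_i^T\|\le4n$. Then, for each $\|\alpha\|\le r$, at most $4nr$ indices satisfy $|X_i^T\alpha|>\sqrt r$. The singular value bound and a union bound over index sets show that, with probability tending to one,
$$\max_{|\mathcal I|\le4nr}\Big\|n^{-1}\sum_{i\in\mathcal I}X_iX_i^T\Big\|\le C\{r\log(1/r)+p/n\}.$$
Since $\phi_h''$ is bounded and Lipschitz,
$$\sup_{\|\alpha\|\le r}\|\nabla^2\mathcal Q(\alpha)-FI\|\le C\sqrt r+o_p(1).\tag{A.12}$$

Given the errors, $\nabla\mathcal Q(0)$ is an isotropic Gaussian vector. Its squared norm is $(vF^2p/n)(1+o_p(1))$. By (A.12), with probability tending to one, $\mathcal Q$ is strongly concave on a small fixed ball and has exactly one stationary point $\hat\alpha$ there. As $r$ in (A.12) is arbitrary, $\|\hat\alpha\|^2=(vp/n)(1+o_p(1))$. Mapping back through $T^{-1}$ proves existence, uniqueness and consistency of $\hat\beta^{MR}$.

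*Part 3: the bias.* Set $\hat\alpha=0$ when there is no unique stationary point in the ball. The law of $\hat\alpha$ is rotation invariant. We may therefore write $\hat\alpha=\sqrt{v/n}\,(1+o_p(1))Z$ with a scalar factor. The coordinates $u$ of $\hat\beta^{MR}$ are then
$$\hat u=\sqrt{v/n}\,(1+o_p(1))W,\qquad W\sim N\big(0,I+H/(2\sqrt d)\big).$$
The variable $W^THW$ has mean $d^{3/2}/2$ and variance $O(d^2)$. Hence
$$\hat\beta_1^{MR}-\beta_1^*=\hat\alpha_1-f(\hat u),\qquad \sqrt n\,\hat\alpha_1\xrightarrow{d}N(0,v),\qquad \hat u^TH\hat u=R_0(1+o_p(1)).\tag{A.13}$$
These three relations do not use the particular form (3.2).

Furthermore, $\|\hat u\|^2=O_p(d/n)=o_p(\mu_n)$. Since $S_0\ge R_0$, we also have $\|H\hat u\|_q^2=O_p(d\log d/n)=o_p(S_0)$. With probability tending to one, $f$ is therefore equal to $\mu_n$ in a neighborhood of $\hat u$. The theorem follows from (A.13). □

**Proof of Theorem 4.** Use model (3.1) with $d=p-1$, $x\sim N(0,I)$, the same $\Theta_n$, and a new function $f$. Let $\mathcal C=\{\pm1/(20\sqrt n)\}^d$. For $w\in\mathcal C$, let $P_w$ be the law of the data when the regression function is $x^T(1,1+w_1,\dots,1+w_d)^T$. Let $\bar P$ be the average of these laws. By convexity,
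$$\int\frac{(dP_w)^2}{d\bar P}\le\max_{w'\in\mathcal C}\int\frac{(dP_w)^2}{dP_{w'}}=\max_{w'\in\mathcal C}(1-2\|w-w'\|^2)^{-n/2}\le e^{d/50}.$$

Draw two independent uniform samples $\mathcal C_0$ and $\mathcal C_1$ from $\mathcal C$, each of size $k=\lceil e^{d/20}\rceil$. Let $\bar P_j$ be the average of $P_w$ over $\mathcal C_j$. The expected chi-square divergence of $\bar P_j$ from $\bar P$ is at most $e^{d/50}/k\to0$. By Hoeffding's inequality, the probability that two of the $2k$ points differ in fewer than $d/4$ coordinates is at most $2k^2e^{-d/8}\to0$. We can thus fix the samples so that $\|\bar P_0-\bar P_1\|_{TV}\to0$ and all $2k$ points are at least $\varrho=\sqrt{d/n}/20$ apart.

Define
$$f(u)=\frac dn\sum_{w\in\mathcal C_1}\chi\Big(\frac{16\|u-w\|^2}{\varrho^2}\Big).$$
The summands have disjoint supports, so $\|\nabla f\|$ and $\|\nabla^2f\|$ are bounded by an absolute constant. Conditions (C2)–(C4) follow as in the proof of Theorem 3.

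Let $\mathcal B_n$ consist of the points $(1-jd/n,1+w_1,\dots,1+w_d)^T$ with $w\in\mathcal C_j$ and $j\in\{0,1\}$. At such a point the data have law $P_w$. Also $\nabla f=0$ there, so the oracle variance of the first coefficient is $v$.

The first coefficient equals $1$ under $\bar P_0$ and $1-d/n$ under $\bar P_1$. Since $\|\bar P_0-\bar P_1\|_{TV}\to0$, the probability bound follows. Under uniform asymptotic normality, $\sqrt n(T_n-1)$ tends to $N(0,v)$ under $\bar P_0$, and hence under $\bar P_1$. Under $\bar P_1$, so does $\sqrt n(T_n-1)+d/\sqrt n$. This forces $d/\sqrt n\to0$. □
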